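\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{talgorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Asynchronous Distributed Optimization with\\ Minimal Heterogeneous Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a large network must often optimize using information of unknown age,
and Tikhonov regularization has been proposed as a way to make their updates
tolerate arbitrary delays. This paper determines how much regularization that
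takes. We consider set-constrained convex problems with an $L$-Lipschitz
gradient and any coupling graph, in which each agent updates one block of
variables and chooses its own regularization. An explicit eigenvalue $\sigma$
governs the answer. Block gradient descent converges at rate $\sigma$ per
communication cycle when $\sigma<1$, under any normalization of the blocks.
When $\sigma\geq\sqrt5$, every update law in which agents pursue their best
responses can fail. For equal regularizations the requirement grows as
$L\sqrt{\rho}$, where $\rho$ is the spectral radius of the graph, whereas block
diagonal dominance asks for order $L\rho$. Our upper and lower bounds differ
asymptotically by a factor of two, and both are attained: the threshold tends to
$\sigma=1$ on complete graphs and to $\sigma=2$ on regular graphs of large degree
and girth.
\end{abstract}

\section{Introduction}

Estimation in sensor networks \cite{Rabbat} and resource allocation in
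communication systems \cite{Chiang} are among the many tasks that lead to
optimization problems shared by a team of agents. Such teams can rarely keep a
common pace, so each agent computes with outdated copies of its neighbors'
variables. Many analyses handle this with a bound on delays; see
\cite{CarsonMa} for a recent one. This paper concerns total asynchrony, in which
no such bound exists.

The classical theory of total asynchrony has two parts. Chazan and Miranker
\cite{ChazanMiranker} characterized convergence of linear iterations with scalar
blocks. Bertsekas and Tsitsiklis \cite{BTpaper,BTbook} showed that a nonlinear
iteration converges if it moves down a chain of nested product sets, as a
contraction in a block-maximum norm does; further rates appear in \cite{Feyz}.
Following \cite{Hale2017}, Hochhaus and Hale \cite{HH} proposed to create such
sets by regularizing. Their main theorem asserts that, for smooth convex costs,
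independently chosen and arbitrarily small regularizations produce nested sets
and a geometric rate per communication cycle.

That assertion is too strong, as Example~\ref{ex:fail} below shows. Later work
assumes instead that the Hessian is diagonally dominant
\cite{Hendrickson,Pond} or, for quadratic programs with independent
regularizations, block diagonally dominant \cite{UblHale}. Dominance can be
enforced by regularizing heavily enough. However, regularization moves the
minimizer, so one wants as little as possible, and these results do not say how
little will do. Other methods avoid dominance by changing the setting. They tie
stepsizes to delays \cite{HannahYin,Wu2022}, draw blocks at random independently
of delays \cite{DEGAS}, exchange full vectors \cite{Mishchenko}, or make agents
wait for one another \cite{Awerbuch}.

In this paper we keep the setting of \cite{HH} and find the sharp form of its
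theorem. Let $G$ be the adjacency matrix of the coupling graph, $L$ the Lipschitz
constant of the gradient, and $\alpha_i$ the regularization of agent $i$. Define
\begin{equation}\label{eq:sigma}
d_i=\frac{L}{L+2\alpha_i},\qquad D=\diag(d_i),\qquad
\sigma^2=\lambda_{\max}\big(D(I+G)D\big),\qquad
\sigma_0^2=\lambda_{\max}(DGD).
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item With Euclidean block norms, the nested sets of \cite{HH} can be made to
work for all convex costs if and only if $\sigma<1$. The rate per cycle is then
$\sigma$, in any norms and normalizations (Theorems~\ref{th:sets}
and~\ref{th:rate}). An agent needs a regularization of order $L$ times the square
root of its degree, where block dominance needs order $L$ times the degree.
\item For every graph and all regularizations, no update law in which agents
pursue their best responses has a rate below $\sigma_0/2$, and all such laws can
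fail when $\sigma_0>2$ (Theorem~\ref{th:lower}).
\item Neither constant can be improved. When no agent carries much weight in any
neighborhood, the optimal rate is asymptotically $\sigma$ on complete graphs
(Theorem~\ref{th:complete}) and $\sigma/2$ on graphs of large girth
(Theorem~\ref{th:girth}). The latter result gives convergence in a range where
the nested sets of item~1 are unavailable.
\end{enumerate}
For a complete graph with equal regularizations, the sufficiency of $\sigma<1$
already follows from \cite{BTbook} by comparing the Euclidean and block-maximum
norms, and we do not claim that case as new.

Section~II states the problem and Section~III gives the update law. Convergence
is proved in Section~IV and the lower bounds in Section~V. Section~VI works out
examples, and Section~VII concludes.

\section{Heterogeneous Regularization and Problem Statement}

This section specifies the problems we treat and the question we ask about them.
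There are $N\geq2$ agents, indexed by $[N]=\{1,\dots,N\}$. Agent $i$ has state
$x_i\in X_i\subset\R^{n_i}$, and $x=(x_1,\dots,x_N)$ lies in
$X=X_1\times\dots\times X_N\subset\R^n$. The symbol $\|\cdot\|$ denotes the
Euclidean norm and its induced matrix norm.

\begin{assumption}\label{as:X}
Every $X_i$ is non-empty, closed, and convex. \hfill$\triangle$
\end{assumption}

Coupling is described by a connected undirected graph $\Gr$ on $[N]$ with
adjacency matrix $G$. We write $j\sim i$ for adjacency, $\deg_i$ for the degree
of $i$, and $\Nb_i=\{i\}\cup\{j:j\sim i\}$. The restriction of a vector $x$ to
the indices in $\Nb_i$ is $x_{\Nb_i}$.

\begin{assumption}\label{as:f}
The cost $f:\R^n\to\R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
The partial gradient $\nabla_if(x)$ depends only on $x_{\Nb_i}$. \hfill$\triangle$
\end{assumption}

The last requirement is vacuous when $\Gr$ is complete. Agent $i$ selects
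$\alpha_i>0$, and with $A=\diag(\alpha_1I_{n_1},\dots,\alpha_NI_{n_N})$ the
regularized cost is
\[
f_A(x)=f(x)+\tfrac12x^TAx .
\]
It has a unique minimizer $\hat x_A$ over $X$. We use the notation in
\eqref{eq:sigma} throughout. With $d_{\max}=\max_id_i<1$, Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\sigma^2-d_{\max}^2\leq\sigma_0^2\leq\sigma^2 .
\end{equation}

\begin{problem}
Given $\Gr$ and $L$, find the regularizations for which totally asynchronous
agents reach $\hat x_A$ in every problem satisfying Assumptions~\ref{as:X}
and~\ref{as:f}, whatever the block sizes, and find the best rate they can
guarantee. \hfill$\lozenge$
\end{problem}

\section{Block-Based Update Law}

At time $k$, agent $i$ stores a value $x^i_j(k)\in X_j$ for each $j\in\Nb_i$. The
initial values are arbitrary and may differ between agents. Blocks outside
$\Nb_i$ are never used, and in formulas we fill them with those of $\hat x_A$ to
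obtain a vector $x^i(k)\in X$.

Agent $i$ computes at the times in a set $K^i$. We let $\tau^i_j(k)\leq k$ be the
time at which its copy of block $j$ was read from agent $j$, so that
$x^i_j(k)=x^j_j(\tau^i_j(k))$. By convention $\tau^i_i(k)=k$, and
$\tau^i_j(k)=-1$ while agent $i$ still holds its initial value of block $j\neq i$.

\begin{assumption}\label{as:async}
For all $i\in[N]$ and $j\sim i$, the set $K^i$ is infinite and
$\tau^i_j(k)\to\infty$ as $k\to\infty$. \hfill$\triangle$
\end{assumption}

As in \cite{BTbook,HH}, messages may be lost, repeated, or delivered out of
order. Let $\Pi_{X_i}$ be the Euclidean projection onto $X_i$, and set
\[
\theta_i(y)=\Pi_{X_i}\big[y_i-\gamma_i\nabla_if_A(y)\big],\qquad
\gamma_i=\frac{2\eta_i}{L+2\alpha_i},
\]
where agent $i$ picks $\eta_i\in(0,1]$. Optimality of $\hat x_A$ gives
$\theta_i(\hat x_A)=\hat x_{A,i}$. The update law is that of \cite{HH}, with a
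projection to enforce the constraints and with individual stepsizes.

\begin{talgorithm}
For each $i\in[N]$ and $j\sim i$,
\[
x^i_i(k+1)=\begin{cases}\theta_i(x^i(k))&k\in K^i\\ x^i_i(k)&k\notin K^i,\end{cases}
\qquad
x^i_j(k+1)=\begin{cases}x^j_j(\tau^i_j(k+1))&\text{if a message from $j$ arrives}\\
x^i_j(k)&\text{otherwise.}\end{cases}
\]
\hfill$\diamond$
\end{talgorithm}

The following example, of a classical kind \cite[Sec.~6.3]{BTbook}, shows that
positive regularizations alone are not enough.

\begin{example}\label{ex:fail}
Take four scalar agents with $X_i=[-2,2]$,
$f(x)=\frac12(\sum_ix_i)^2+\frac15\|x\|^2$, $\alpha_i=\frac25$, and
$\gamma_i=\frac5{18}$. Then $\nabla_if_A(x)=\frac95x_i+\sum_{j\neq i}x_j$ has
Lipschitz constant $\sqrt{6.24}$, and all hypotheses of \cite{HH} hold. Start
every stored value at $1$, and let each agent update twice before all of them
exchange states. The two updates give $-\frac13$ and $-1$. Repeating this pattern
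returns every value to $1$, so the run is periodic, while $\hat x_A=0$. The gap
in \cite{HH} is its Lemma~1, whose proof takes a supremum over Euclidean unit
vectors where block-maximum unit vectors are required. \hfill$\triangle$
\end{example}

\section{Convergence of Asynchronous Optimization}

We first introduce the norms in which errors are measured. We then characterize
when nested sets exist, derive a rate from them, and improve that rate for graphs
of large girth.

\subsection{Block-Maximum Norms}

\begin{definition}
For weights $w_i>0$ and exponents $p_i\in[1,\infty]$, let
$\|x\|_{\max}=\max_i\|x_i\|_{p_i}/w_i$. The initial error is
$D_o=\max_i\|x^i(0)-\hat x_A\|_{\max}$. \hfill$\triangle$
\end{definition}

One normalization plays a special role. The matrix $D^2(I+G)$ is non-negative and
irreducible, with spectral radius $\sigma^2$. By the Perron--Frobenius theorem
there is a positive $r\in\R^N$ with
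\begin{equation}\label{eq:perron}
d_i^2\sum_{j\in\Nb_i}r_j^2=\sigma^2r_i^2\qquad\text{for all }i .
\end{equation}
Write $\|x\|_r=\max_i\|x_i\|/r_i$. With $t_+=\max\{t,0\}$, the usual comparison of
$p$-norms gives
\begin{equation}\label{eq:equiv}
\|x\|_{\max}\leq C_1\|x\|_r,\qquad \|x\|_r\leq C_2\|x\|_{\max},
\end{equation}
where $C_1=\max_i(r_i/w_i)\,n_i^{(1/p_i-1/2)_+}$ and
$C_2=\max_i(w_i/r_i)\,n_i^{(1/2-1/p_i)_+}$.

Dominance arguments add up the errors of an agent's neighbors. The next lemma
shows that it is their squares that add.

\begin{lemma}\label{lem:step}
Let $R(x)=x-\frac2L\nabla f(x)$. Then
$\theta_i(x)=\Pi_{X_i}[(1-\eta_i)x_i+\eta_id_iR_i(x)]$, and for all $x,y$,
\[
\|\theta_i(x)-\theta_i(y)\|\leq(1-\eta_i)\|x_i-y_i\|+\eta_id_i\|(x-y)_{\Nb_i}\| .
\]
\end{lemma}
\begin{proof}
The identity follows from $\nabla_if_A(x)=(\alpha_i+\frac L2)x_i-\frac L2R_i(x)$.
The Baillon--Haddad theorem \cite{BH} states that a convex function with an
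$L$-Lipschitz gradient satisfies
$\|\nabla f(x)-\nabla f(y)\|^2\leq L\ip{\nabla f(x)-\nabla f(y)}{x-y}$.
Hence $R$ is non-expansive. Replacing the blocks of $y$ outside $\Nb_i$ by those
of $x$ leaves $R_i(y)$ unchanged, so $\|R_i(x)-R_i(y)\|\leq\|(x-y)_{\Nb_i}\|$.
The bound follows because $\Pi_{X_i}$ is non-expansive.
\end{proof}

Call a matrix $U$ \emph{compatible} if it is symmetric, $\|U\|\leq1$, and its
block $U_{ij}$ vanishes for $j\notin\Nb_i$. For such $U$ the cost
\begin{equation}\label{eq:fU}
f(x)=\tfrac L4x^T(I-U)x
\end{equation}
satisfies Assumption~\ref{as:f} and has $R(x)=Ux$.

\subsection{Existence of Nested Sets}

For $q\in(0,1)$, the sets used in \cite{HH} are
\[
X(s)=\{y\in X:\|y-\hat x_A\|_{\max}\leq q^sD_o\},\qquad s=0,1,\dots .
\]
They decrease to $\{\hat x_A\}$, and each is a product
$X_1(s)\times\dots\times X_N(s)$. The one remaining requirement of
\cite{BTpaper,BTbook}, which is Assumption~4.4 in \cite{HH}, is
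\begin{equation}\label{eq:nested}
\theta_i(y)\in X_i(s+1)\qquad\text{for all $i$, all $s$, and all }y\in X(s).
\end{equation}

\begin{theorem}\label{th:sets}
Let $p_i=2$ for all $i$. Condition \eqref{eq:nested} holds for every problem
satisfying Assumptions~\ref{as:X} and~\ref{as:f} and every initialization if and
only if
\[
q\geq q(w)\coloneqq\max_{i\in[N]}\Big\{1-\eta_i+\eta_id_i\frac{\|w_{\Nb_i}\|}{w_i}\Big\}.
\]
Weights with $q(w)<1$ exist if and only if $\sigma<1$. In that case
$q(r)=1-(1-\sigma)\min_i\eta_i$.
\end{theorem}
\begin{proof}
For $y\in X(s)$, Lemma~\ref{lem:step} gives
$\|\theta_i(y)-\hat x_{A,i}\|\leq q(w)q^sD_ow_i$, which proves sufficiency.

For necessity, let $i$ attain the maximum and take $X_j=\R$ for all $j$. Write
$w_{\Nb_i}/\|w_{\Nb_i}\|=(a,b)$, where $a$ is the entry of agent $i$. On the
indices in $\Nb_i$ let
\[
U=\begin{pmatrix}a&b^T\\ b&-aI\end{pmatrix},\qquad\text{so that}\qquad
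U^2=\begin{pmatrix}1&0\\0&bb^T+a^2I\end{pmatrix}\preceq I,
\]
and let $U$ vanish elsewhere. Then $U$ is compatible. For the cost \eqref{eq:fU}
we have $\hat x_A=0$ and $(Uw)_i=\|w_{\Nb_i}\|$. If $D_o=1$, then $w\in X(0)$ and
$\theta_i(w)=q(w)w_i$, so \eqref{eq:nested} forces $q\geq q(w)$.

Finally, $q(w)<1$ means that $v=(w_i^2)_{i\in[N]}$ satisfies $D^2(I+G)v<v$
entrywise, which implies $\sigma<1$. The converse and the value of $q(r)$ follow
from \eqref{eq:perron}.
\end{proof}

The condition $\sigma<1$ is the same as $D^{-2}-I\succ G$, that is,
\begin{equation}\label{eq:lmi}
\diag\big(4\alpha_i(\alpha_i+L)/L^2\big)\succ G .
\end{equation}
The Laplacian $\diag(\deg_i)-G$ is positive semidefinite, so \eqref{eq:lmi} holds
whenever each agent, acting alone, picks
\begin{equation}\label{eq:local}
\alpha_i>\tfrac L2\big(\sqrt{1+\deg_i}-1\big).
\end{equation}

\subsection{Convergence Rate}

A \emph{communication cycle} ends once every agent has updated and no older value
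will be held again. Formally, let $k_0=0$, and let $k_{s+1}$ be the least time
such that $K^j\cap[k_s,\tau^i_j(k))\neq\emptyset$ for all $k\geq k_{s+1}$, all
$i$, and all $j\in\Nb_i$. These times are finite by Assumption~\ref{as:async}.
The number of completed cycles is $c(k)=\max\{s:k_s\leq k\}$. For a complete
graph with in-order delivery this is the count used in \cite{HH}.

We also give each value a \emph{generation}. Initial values have generation $0$.
A value computed by agent $i$ has generation one more than the least generation
among the values that agent $i$ was storing, and transmission preserves
generations. A value stored at a time $k\geq k_{s+1}$ was computed at time $k_s$
or later. Induction on $s$ therefore shows that
\begin{equation}\label{eq:gen}
\text{every value stored at time $k$ has generation at least $c(k)$.}
\end{equation}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:X}--\ref{as:async} hold, let $\sigma<1$, and set
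$q=1-(1-\sigma)\min_i\eta_i$. For all weights $w_i$ and exponents $p_i$,
Algorithm~1 satisfies
\[
\|x^i(k)-\hat x_A\|_{\max}\leq C_1C_2\,q^{c(k)}D_o\qquad\text{for all $i$ and $k$.}
\]
In particular, $q=\sigma$ when every $\eta_i=1$.
\end{theorem}
\begin{proof}
Form the sets $X(s)$ with the norm $\|\cdot\|_r$. By Theorem~\ref{th:sets} and
induction on time, each value of block $j$ with generation $s$ lies in $X_j(s)$.
By \eqref{eq:gen}, $x^i(k)\in X(c(k))$. Now change norms using \eqref{eq:equiv}.
\end{proof}

\subsection{Convergence on Graphs of Large Girth}

Theorem~\ref{th:sets} is exact for a single update. On a graph of large girth,
however, the symmetry of the Hessian prevents many consecutive updates from all
being worst cases. The largest share that one agent has in a neighborhood is
\[
\varepsilon=\max_{i\in[N]}\max_{j\in\Nb_i}\frac{r_j}{\|r_{\Nb_i}\|} .
\]
For a regular graph with equal regularizations, $\varepsilon=(1+\deg_i)^{-1/2}$.
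By \eqref{eq:perron},
\begin{equation}\label{eq:eps}
d_ir_j\leq\varepsilon\sigma r_i\qquad\text{for all }j\in\Nb_i .
\end{equation}
The next proof combines computation trees, as used for belief propagation
\cite{WeissFreeman}, with the Chebyshev polynomial argument for banded matrices
in \cite{Demko}.

\begin{theorem}\label{th:girth}
Let Assumptions~\ref{as:X}--\ref{as:async} hold, let every $\eta_i=1$, and let
$\Gr$ have girth greater than $2h$ for an integer $h\geq1$. Set
$\delta=\max\{48\varepsilon,3/h\}$ and suppose $\sigma<2(1-\delta)$. Then
Algorithm~1 satisfies, for all $i$ and $k$,
\[
\|x^i(k)-\hat x_A\|_{\max}\leq\frac{C_1C_2}{\varepsilon}\,q^{c(k)}D_o,
\qquad q=\frac{\sigma}{2(1-\delta)} .
\]
\end{theorem}
\begin{proof}
Let $D_r=\max_i\|x^i(0)-\hat x_A\|_r$. By \eqref{eq:gen} and \eqref{eq:equiv}, it
suffices to show that every value $\xi_i$ of block $i$ with generation $s$ obeys
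\begin{equation}\label{eq:claim}
\|\xi_i-\hat x_{A,i}\|\leq\varepsilon^{-1}q^sD_rr_i .
\end{equation}
This is true of initial values. Let $\xi_i$ be a computed value of generation
$s$, assume \eqref{eq:claim} for all earlier values, and put
$\mu_l=\varepsilon^{-1}q^{s-l}D_r$, which is non-decreasing in $l$.

\emph{Step 1: assembling the history of $\xi_i$ into one point.}
Let $\Gamma_l$ be the set of vertices at distance $l$ from $i$. Because of the
girth, each $j\in\Gamma_l$ with $1\leq l\leq h$ has a unique neighbor in
$\Gamma_{l-1}$, its parent. If $l<h$, its other neighbors lie in $\Gamma_{l+1}$
and are its children. We assign values to vertices, starting from $\xi_i$ at $i$.
Suppose that $j\in\Gamma_l$, with $l<h$, has been assigned a computed value
$\xi_j=\theta_j(y^j)$, where $y^j$ is the vector agent $j$ held at that update.
We call $j$ \emph{internal} and assign $\xi_m=y^j_m$ to each child $m$. Vertices
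never reached in this way get $\xi_j=\hat x_{A,j}$.

Put $e_j=\xi_j-\hat x_{A,j}$, and define $x$ by $x_i=\hat x_{A,i}$ and $x_j=\xi_j$
for $j\neq i$. A value assigned in $\Gamma_l$ has generation at least $s-l$. The
induction hypothesis thus gives, for $j\in\Gamma_l$,
\begin{equation}\label{eq:ih}
\|x_j-\hat x_{A,j}\|\leq\mu_lr_j,\qquad\text{and}\qquad
\|y^j_m-\hat x_{A,m}\|\leq\mu_{l+1}r_m\ \text{ if $j$ is internal and }m\in\Nb_j .
\end{equation}

\emph{Step 2: linearizing.}
There is a compatible $U$ with $R(x)-R(\hat x_A)=U(x-\hat x_A)$. If $f$ is $C^2$,
take the mean of $I-\frac2L\nabla^2f$ over the segment from $\hat x_A$ to $x$. In
general, mollify $f$, which preserves Assumption~\ref{as:f}, and pass to a limit
in the compact set of compatible matrices.

For internal $j$ let $a=\theta_j(x)-\hat x_{A,j}$ and
$a'=d_j(R_j(x)-R_j(\hat x_A))$. Projections are firmly non-expansive, so
$\|a\|^2\leq\ip{a}{a'}$. Let $P_j=aa^T/\ip{a}{a'}$, or $P_j=0$ if $a=0$. Then
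$0\preceq P_j\preceq I$ and $a=P_ja'$. Set $P_j=0$ at all other vertices. For $j$
within distance $h$ of $i$, define $b_j$ by
\begin{equation}\label{eq:rec}
e_j=d_jP_j\sum_{m\text{ child of }j}U_{jm}e_m+b_j ,
\end{equation}
so that $b_j=e_j$ when $j$ is not internal. We claim that for $j\in\Gamma_l$,
\begin{equation}\label{eq:b}
\|b_j\|\leq9\varepsilon\mu_lr_j\quad\text{if }l<h,\qquad\qquad
\|b_j\|\leq\mu_hr_j\quad\text{if }l=h .
\end{equation}
The case $l=h$ is part of \eqref{eq:ih}. Suppose $l<h$ and $j$ is not internal.
Then either $b_j=0$ or $\xi_j$ is an initial value. In the second case $s\leq l$,
so $\|b_j\|\leq D_rr_j\leq\varepsilon\mu_lr_j$. If $j$ is internal, let $Z$
consist of $j$ and its parent, if it has one. Then
\[
b_j=\theta_j(y^j)-\theta_j(x)+d_jP_j\sum_{m\in Z}U_{jm}(x_m-\hat x_{A,m}),
\]
and within $\Nb_j$ the vectors $y^j$ and $x$ differ only on $Z$. By
Lemma~\ref{lem:step}, \eqref{eq:ih}, and \eqref{eq:eps},
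\[
\|b_j\|\leq3d_j\mu_{l+1}\|r_Z\|\leq3\sqrt2\,\varepsilon\frac{\sigma}{q}\mu_lr_j
\leq9\varepsilon\mu_lr_j ,
\]
since $\sigma/q<2$. This proves \eqref{eq:b}.

\emph{Step 3: summing over the tree.}
Let $P=\diag(P_j)$, and let $\pi_j$ be the product of the numbers $d_m$ along the
shortest path from $i$ to $j$, with $j$ omitted. Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
e_i=\sum_{l=0}^h\sum_{j\in\Gamma_l}[(PU)^l]_{ij}\,\pi_jb_j ,
\end{equation}
because only that path contributes to $[(PU)^l]_{ij}$. By \eqref{eq:perron} and
induction on $l$, $\sum_{j\in\Gamma_l}\pi_j^2r_j^2\leq\sigma^{2l}r_i^2$.

The block row $([(PU)^l]_{ij})_{j\in\Gamma_l}$ has norm at most $2^{2-l}$. This is
clear for $l\leq1$. For $l\geq2$, write $(PU)^l=P^{1/2}V^{l-1}P^{1/2}U$, where
$V=P^{1/2}UP^{1/2}$ is symmetric and $\|V\|\leq1$. Lower powers of $PU$ have zero
$(i,j)$ blocks for $j\in\Gamma_l$. The row is therefore unchanged if $V^{l-1}$ is
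replaced by any monic polynomial in $V$ of degree $l-1$. The monic Chebyshev
polynomial of that degree is bounded by $2^{2-l}$ on $[-1,1]$, which gives the
bound.

Inserting these estimates into \eqref{eq:unroll} and using $\sigma/(2q)=1-\delta$,
we obtain
\[
\frac{\|e_i\|}{\mu_0r_i}\leq36\varepsilon\sum_{l=0}^{h-1}(1-\delta)^l+4(1-\delta)^h
\leq\frac34+4\exp(-3)<1
\]
if $D_r>0$, and $e_i=0$ if $D_r=0$. This is \eqref{eq:claim}.
\end{proof}

\section{Necessity of Regularization}

This section shows that the requirements above are not caused by our analysis or
by the use of gradient steps. We define a broad class of update laws, and then
bound what they can achieve on arbitrary graphs and on complete graphs.

\subsection{Responsive Update Laws}

The \emph{best response} of agent $i$ to values $y$ of the other blocks is
$B_i(y)=\arg\min_{x_i\in X_i}f_A(x_i,y)$.

\begin{definition}
Consider update laws in which agents exchange states as in Algorithm~1, but
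$\theta_i$ is replaced by any deterministic rule, possibly with memory. Such a law
is \emph{responsive} if, after any history, an agent that keeps updating and
receives nothing converges to its best response to the values it holds.
\hfill$\triangle$
\end{definition}

Algorithm~1 is responsive. Indeed, by Lemma~\ref{lem:step}, $\theta_i$ is a
contraction in $x_i$, and its fixed point is the best response. Exact block
minimization is responsive too, as are momentum and Newton methods whenever they
solve an agent's own subproblem.

\begin{definition}
Fix $\Gr$, $L$, and the $\alpha_i$. A rate $q\in(0,1]$ is \emph{unavoidable} if
some unconstrained problem satisfying Assumption~\ref{as:f} has the following
property. For every responsive law there are initial values and a schedule
satisfying Assumption~\ref{as:async} such that
\[
\limsup_{k\to\infty}\,q^{-c(k)}\max_i\|x^i(k)-\hat x_A\|>0 .
\]
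\hfill$\triangle$
\end{definition}

In particular, if the rate $1$ is unavoidable, then every responsive law can fail
to converge.

All problems below have $\hat x_A=0$, and all schedules are built from
\emph{queries}. To query agent $i$, we deliver chosen earlier states of its
neighbors to it. We then let it update alone, at least once, until it is within a
chosen tolerance of its best response. We call the resulting state a
\emph{record}.

Queries are grouped into finite rounds $t=1,2,\dots$. Every agent is queried in
every round, queries in round $t\geq2$ use only records from round $t-1$, and each
round ends with all neighbors exchanging their current states. After round $t$
ends, every value ever stored was computed in round $t$ or later. Hence
Assumption~\ref{as:async} holds, and $c(k)\geq t-1$ during round $t$. To prove
that $q$ is unavoidable, it is thus enough to produce, for infinitely many $t$, a
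record in round $t$ whose norm is at least a fixed positive multiple of $q^t$.

\subsection{Arbitrary Graphs}

Let $B$ be a block matrix with $B_{ij}=0$ unless $i\sim j$. For a walk
$\omega=(i_0,\dots,i_t)$ in $\Gr$, put $B_\omega=B_{i_ti_{t-1}}\cdots B_{i_1i_0}$.
Let $S_t(B)$ be the sum of $\|B_\omega\|$ over all walks of length $t\geq1$, and
set $S_0(B)=1$. Since $S_{t+s}\leq S_tS_s$, Fekete's lemma gives
\[
\Lambda(B)\coloneqq\lim_{t\to\infty}S_t(B)^{1/t}=\inf_{t\geq1}S_t(B)^{1/t}.
\]
This is a version of the $1$-norm joint spectral radius \cite{Jia}. The next lemma
adapts the sign-selection argument of \cite{ChazanMiranker} to vector blocks and
inexact responses.

\begin{lemma}\label{lem:linear}
Suppose that an unconstrained problem satisfying Assumption~\ref{as:f} has
$\hat x_A=0$ and $B_i(y)=\sum_{j\sim i}B_{ij}y_j$. Then every $q\in(0,1]$ with
$q\leq\Lambda(B)$ is unavoidable.
\end{lemma}
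\begin{proof}
Let $a_t=S_t/q^t\geq1$. There is a constant $M$ such that, for infinitely many
$t$, we have $a_s\leq Ma_t$ for all $s\leq t$. If $(a_t)$ is bounded, take $M$ to
be its supremum. Otherwise take $M=1$ and the times at which it reaches a new
maximum.

The norm of a matrix is at most the sum of the moduli of its entries. Hence there
are standard basis vectors $\xi$ in some block $j$ and $\zeta$ in some block $i$
such that, for infinitely many of these $t$,
\begin{equation}\label{eq:pigeon}
\sum_\omega|\zeta^TB_\omega\xi|\geq S_t/n^2 ,
\end{equation}
where the sum is over walks of length $t$ from $j$ to $i$.

Set $x^j_j(0)=\xi$ and all other initial values to zero. In round $1$, query every
agent with its initial values, and then query each neighbor of $j$ with
$x^j_j(0)$. In each later round, query every agent with every combination of its
neighbors' records from the preceding round.

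First suppose that all responses are exact. For any agent $m$ and any set $\Omega$
of walks of length $t$ from $j$ to $m$, the vector
$\sum_{\omega\in\Omega}B_\omega\xi$ is then a record of $m$ in round $t$. This
holds for $t=1$, and it follows by induction on splitting $\Omega$ according to
the next-to-last vertex. For $t$ as in \eqref{eq:pigeon}, collect the walks whose
terms $\zeta^TB_\omega\xi$ have a given sign. For one of the two signs this gives
a record of norm at least $S_t/(2n^2)$.

Now use the tolerance $(q/2)^s/(4Mn^2)$ in round $s$. By linearity, and because
$S_{t-s}q^s\leq MS_t$, that record changes by at most
\[
\sum_{s=1}^tS_{t-s}\frac{(q/2)^s}{4Mn^2}\leq\frac{S_t}{4n^2}.
\]
Its norm is still at least $S_t/(4n^2)\geq q^t/(4n^2)$.
\end{proof}

We now construct a hard cost on any graph. Step~1 below uses the operator of a
coined quantum walk \cite{Aharonov}, with random coins. Step~2 is in the spirit of
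the maximum principle for the spectral radius \cite{Vesentini}.

\begin{theorem}\label{th:lower}
For every $\Gr$ and all $\alpha_i>0$, every $q\in(0,1]$ with $q<\sigma_0/2$ is
unavoidable, already for a quadratic cost. In particular, if $\sigma\geq\sqrt5$,
then every responsive law can fail to converge.
\end{theorem}
\begin{proof}
The second claim follows from the first and \eqref{eq:weyl}. For a block matrix
$W$, we write $DW$ for the matrix with blocks $d_iW_{ij}$.

\emph{Step 1: a non-symmetric matrix.}
We construct $W$ with $\|W\|\leq1$, with $W_{ij}=0$ unless $i\sim j$, and with
$\Lambda(DW)>2q$. Let $v$ be a positive vector with $D^2Gv=\sigma_0^2v$. For an
integer $m$ and $i\sim j$, put $m_{ij}=\lceil mv_iv_j\rceil$, and let
$V_i=\bigoplus_{j\sim i}\R^{m_{ij}}$. Let $J$ be the orthogonal map of
$\bigoplus_iV_i$ that exchanges summand $j$ of $V_i$ with summand $i$ of $V_j$ for
every edge.

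Define $Q_{ij}=d_i\,\mathbb E\|J_{ji}u\|$, where $u$ is uniform on the unit sphere
of $V_i$. Writing $u$ as a normalized Gaussian vector, the law of large numbers
and bounded convergence give
\[
Q_{ij}\to d_iG_{ij}\Big(v_j\Big/\sum_{l\sim i}v_l\Big)^{1/2}\qquad\text{as }m\to\infty .
\]
The limit has the positive eigenvector $(\sqrt{v_i})_{i\in[N]}$ with eigenvalue
$\sigma_0$, so its spectral radius is $\sigma_0$. Fix $m$ so that the spectral
radius of $Q$ exceeds $2q$.

Let $O^{(1)},\dots,O^{(h)}$ be block diagonal, with independent Haar-distributed
orthogonal blocks on the spaces $V_i$. Fix a unit vector $e\in V_1$, and let $u$ be
an independent uniform unit vector in $V_1$. Set
\[
W^{(t)}=JO^{(t)}\quad(1\leq t<h),\qquad W^{(h)}=eu^TJO^{(h)} .
\]
Give agent $i$ the state space formed by $h$ copies of $V_i$, indexed modulo $h$.
Let $W$ map copy $t-1$ of $\bigoplus_iV_i$ to copy $t$ by $W^{(t)}$. Then
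$\|W\|\leq1$, and $W_{ij}=0$ unless $i\sim j$.

Regard $e$ as a vector in copy $0$. For each closed walk $\omega$ of length $h$ at
vertex $1$, we have $(DW)_\omega e=z_\omega e$ for a scalar $z_\omega$. Each
$O^{(t)}$ makes the direction of the current vector uniform, independently of the
past. Hence
\[
\mathbb E\sum_\omega|z_\omega|=(Q^h)_{11}\;\mathbb E|u^Te| .
\]
The last factor is positive and does not depend on $h$. Since $Q$ is non-negative
and irreducible, $\limsup_h(Q^h)_{11}^{1/h}$ is its spectral radius. We can
therefore fix $h$ and a realization with $\sum_\omega|z_\omega|>(2q)^h$.
Concatenating closed walks gives $S_{lh}(DW)\geq(\sum_\omega|z_\omega|)^l$ for all
$l$, and so $\Lambda(DW)>2q$.

\emph{Step 2: symmetrizing.}
Let $T_\phi$ be the rotation of $\R^2$ by the angle $\phi$, and define
\[
U_{ij}(\phi)=\tfrac12\big(W_{ij}\otimes T_\phi+W_{ji}^T\otimes T_{-\phi}\big).
\]
Each $U(\phi)$ is compatible and has zero diagonal blocks. For a walk $\omega$ of
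length $t$, expanding the product shows that
\[
\frac1{2\pi}\int_0^{2\pi}(DU(\phi))_\omega\,(I\otimes T_{-t\phi})\,d\phi
=2^{-t}(DW)_\omega\otimes I_2 .
\]
Thus the mean of $S_t(DU(\phi))$ over $\phi$ is at least $2^{-t}S_t(DW)\geq q^t$.
The compact sets $F_t=\{\phi\in[0,2\pi]:S_t(DU(\phi))\geq q^t\}$ are therefore
non-empty, and $F_{2t}\subset F_t$ because $S_{2t}\leq S_t^2$. Some $\phi$ lies in
all of $F_1,F_2,F_4,\dots$, and for it $\Lambda(DU(\phi))\geq q$.

For the cost \eqref{eq:fU} with $U=U(\phi)$, the best responses are
$B_i(y)=d_i\sum_{j\sim i}U_{ij}y_j$. Lemma~\ref{lem:linear} completes the proof.
\end{proof}

By \eqref{eq:weyl} and \eqref{eq:eps}, $\sigma_0\geq\sigma\sqrt{1-\varepsilon^2}$.
Theorems~\ref{th:girth} and~\ref{th:lower} therefore match as $\varepsilon\to0$
and the girth grows. In that regime the optimal rate is $(\frac12+o(1))\sigma$,
and Algorithm~1 attains it.

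\subsection{Complete Graphs}

On a complete graph, $\sigma^2=\sum_id_i^2$ and $\varepsilon=d_{\max}/\sigma$. We
remove the factor $\frac12$ here by using a non-quadratic cost with prescribed
best responses. The next lemma is a homogeneous variant of smooth convex
interpolation \cite{Taylor}. We identify each $\R^{n_i}$ with a subspace of
$\R^n$.

\begin{lemma}\label{lem:interp}
Let $(i_v,y_v,o_v)$ be finitely many triples, where $y_v\in\R^n$ vanishes on block
$i_v$ and $o_v$ is supported on block $i_v$. Put
\[
g_v=y_v+(1-d_{i_v}^{-1})o_v,\qquad z_v=y_v+(1+d_{i_v}^{-1})o_v,\qquad
\kappa_v=\ip{g_v}{z_v}.
\]
Suppose that $\kappa_v>0$ for all $v$ and that
$\ip{g_u}{z_v}<\sqrt{\kappa_u\kappa_v}$ for all $u\neq v$. Then there are a convex
$f$ with $L$-Lipschitz gradient and a number $\epsilon_0\in(0,\frac12]$ with the
following properties for $X=\R^n$. First, $\hat x_A=0$. Second, for all $v$, all
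$\lambda>0$ and $\epsilon\leq\epsilon_0$, and all $y$ vanishing on block $i_v$,
\[
\|y-\lambda y_v\|\leq\epsilon\|\lambda y_v\|\quad\Longrightarrow\quad
\|B_{i_v}(y)-\lambda o_v\|\leq\epsilon\|\lambda o_v\| .
\]
\end{lemma}
\begin{proof}
Define
\[
\psi(z)=\max_u\frac{\ip{g_u}{z}_+^2}{2\kappa_u},\qquad
f(x)=L\min_z\Big\{\psi(z)+\tfrac12\|x-z\|^2\Big\}.
\]
As a multiple of a Moreau envelope, $f$ is convex with $L$-Lipschitz gradient, and
$\nabla f(z+g)=Lg$ whenever $g\in\partial\psi(z)$. Since $f\geq0=f(0)$, we have
$\hat x_A=0$. Also, $f_A$ is positively homogeneous of degree two, so it is enough
to treat $\lambda=1$.

By hypothesis, the term $u=v$ is strictly the largest near $z_v$, and hence near
$z_v/2$. There $\nabla\psi(z)=\ip{g_v}{z}g_v/\kappa_v$. The invertible linear map
$z\mapsto z+\ip{g_v}{z}g_v/\kappa_v$ sends $z_v/2$ to
$x_v\coloneqq(z_v+g_v)/2=y_v+o_v$. It multiplies $\ip{g_v}{z}$ by a positive
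constant. Consequently $\ip{g_v}{x_v}>0$, $\nabla f(x_v)=\frac L2g_v$, and
\[
\nabla f(x)=\frac L2\,\frac{\ip{g_v}{x}}{\ip{g_v}{x_v}}\,g_v\qquad\text{for $x$ near $x_v$.}
\]

Write $i=i_v$, and note that $\kappa_v>0$ forces $y_v\neq0$. For $y$ near $y_v$,
put $s=\ip{y_v}{y}/\|y_v\|^2$ and $x=y+so_v$. Then $\ip{g_v}{x}=s\ip{g_v}{x_v}$, so
\[
\nabla_if_A(x)=s\Big(\tfrac L2(1-d_i^{-1})+\alpha_i\Big)o_v=0 .
\]
Thus $B_i(y)=so_v$, and $|s-1|\leq\|y-y_v\|/\|y_v\|$.
\end{proof}

\begin{theorem}\label{th:complete}
Let $\Gr$ be complete and $N\geq3$.
\begin{enumerate}
\item[(a)] A rate $q\in(0,1]$ is unavoidable if
\begin{equation}\label{eq:cond}
q^2+(1-q^2)d_{\max}^2+\Delta<\sigma^2,\qquad
\Delta\coloneqq\max_{i\neq j}\big(d_i^2+d_j^2+q|d_i-d_j|\big).
\end{equation}
This holds in particular when $q\leq(1-2\varepsilon)\sigma$.
\item[(b)] If $N$ is a power of $4$, the $\alpha_i$ are equal, and $\sigma\geq1$,
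then the rate $1$ is unavoidable.
\end{enumerate}
\end{theorem}
\begin{proof}
If $q\leq(1-2\varepsilon)\sigma=\sigma-2d_{\max}$, then
$\sigma^2\geq q^2+4qd_{\max}+4d_{\max}^2$, which implies \eqref{eq:cond}. Now
assume \eqref{eq:cond}. Choose a prime $\nu\geq N$. Let block $i$ have an
orthonormal basis consisting of vectors $e_{i,m}$, with $m$ taken modulo $\nu$,
and vectors $a_{i,0},\dots,a_{i,\nu}$.

\emph{Step 1: the main triples.}
For each pair $(i,m)$, take the triple for agent $i$ with
\[
y=\sum_{l\neq i}d_l\,e_{l,\,m+il(l-i)},\qquad o=qd_ie_{i,m}.
\]
(Graphs of low-degree polynomials are a standard source of sets with small
intersections \cite{NW}.) In every block $l$, including $l=i$, the vectors $g$ and
$z$ are multiples of $e_{l,\,m+il(l-i)}$. In block $i$ their coefficients are
$q(d_i-1)$ and $q(d_i+1)$, respectively. Therefore
$\kappa=\sigma^2-q^2-(1-q^2)d_i^2>\Delta$.

Consider distinct triples $v=(i,m)$ and $u=(j,m')$. If $i=j$, their supports are
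disjoint. If $i\neq j$, they use the same basis vector in block $l$ exactly when
\[
m-m'+(i-j)\,l\,(l-i-j)\equiv0\pmod\nu .
\]
This quadratic equation in $l$ has at most two roots, and $i$ is a root if and
only if $j$ is. If both are roots, then $\ip{g_u}{z_v}=q(d_i^2+d_j^2+d_i-d_j)$. If
neither is, then $\ip{g_u}{z_v}$ is a sum of at most two terms $d_l^2$. In all
cases $\ip{g_u}{z_v}\leq\Delta<\sqrt{\kappa_u\kappa_v}$.

\emph{Step 2: the start-up triples.}
The main triples need $\nu$ different records from each agent, and these must be
produced from a single initialization. Let $\beta>0$, and read agent $0$ as agent
$N$. For $i\in[N]$ and $1\leq m\leq\nu$, add the triples
\begin{equation}\label{eq:start}
\big(i,\ a_{i-1,m-1},\ \beta a_{i,m}\big)\qquad\text{and}\qquad
\Big(i,\ \sum_{l\neq i}a_{l,m},\ \beta^{\nu+1-m}d_ie_{i,m}\Big).
\end{equation}
As $\beta\to0$, the vectors $g$ and $z$ of each such triple tend to its $y$. These
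limits are non-zero, pairwise non-parallel because $N\geq3$, and orthogonal to the
vectors of Step~1. By the strict Cauchy--Schwarz inequality, all triples together
satisfy the hypotheses of Lemma~\ref{lem:interp} for small $\beta$. Fix such a
$\beta$ and the resulting $f$ and $\epsilon_0$.

\emph{Step 3: the schedule.}
We first describe the records when responses are exact. Agent $i$ initially holds
$a_{i-1,0}$ in block $i-1$ and zero elsewhere. In round $1$, use the first family
in \eqref{eq:start} for $m=1,\dots,\nu$ in turn, which yields the records
$\beta^ma_{i,m}$. Still in round $1$, use the second family to obtain all records
$\beta^{\nu+1}d_ie_{i,m}$. In each later round use all main triples. By induction,
round $t$ contains the records $\beta^{\nu+1}q^{t-1}d_ie_{i,m}$ for all $i$ and
$m$.

For a responsive law, give the $l$th query of the whole schedule a tolerance of
$2^{-l}\epsilon_0$ times the norm of its exact record. If each block of an input
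has relative error at most $\epsilon$, so does the whole input.
Lemma~\ref{lem:interp} and induction then show that the $l$th record has relative
error at most $(1-2^{-l})\epsilon_0\leq\frac12$. This proves (a).

For (b), let $N=4^l$ and $d_i=d$, and let $U$ be the $l$th Kronecker power of
$I_4-\frac12\mathbf 1\mathbf 1^T$. This matrix is symmetric and orthogonal, its
entries are $\pm N^{-1/2}$, and its diagonal is positive. For the cost
\eqref{eq:fU} with scalar blocks, the best response solves $x_i=d(Ux)_i$, so
$|B_{ij}|=d/(\sqrt N-d)$ for $i\neq j$. Hence $\Lambda(B)=(N-1)d/(\sqrt N-d)$,
which is at least $1$ when $\sigma=d\sqrt N\geq1$. Now apply
Lemma~\ref{lem:linear}.
\end{proof}

\section{Examples}

We first compare our requirement with block diagonal dominance. For a quadratic
cost with Hessian $H$, the condition of \cite{UblHale}, applied to $H+A$ and
extended to allow weights, reads
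\[
\big(\lambda_{\min}(H_{ii})+\alpha_i\big)w_i>\sum_{j\neq i}\|H_{ij}\|w_j
\qquad\text{for all }i .
\]
Give agent $i$ a coordinate $x_{i,j}$ for each neighbor $j$, together with one
further coordinate, and let $f(x)=\frac L4\sum(x_{i,j}+x_{j,i})^2$, summed over
edges. This cost satisfies Assumption~\ref{as:f}, with $\lambda_{\min}(H_{ii})=0$
and $\|H_{ij}\|=L/2$ for $i\sim j$. To cover the whole class, dominance therefore
needs $\diag(2\alpha_i/L)\succ G$, and with equal weights it needs
$\alpha_i>L\deg_i/2$. These demands are stricter than \eqref{eq:lmi} and
\eqref{eq:local} on every graph. The comparison concerns guarantees for the class,
and a particular cost may need less regularization than either test asks for.

Table~\ref{tab} treats a common regularization $\alpha$, with
$\rho=\lambda_{\max}(G)$. Algorithm~1 with $\eta_i=1$ converges when $1+2\alpha/L$
exceeds the entry marked sufficient (Theorems~\ref{th:rate} and~\ref{th:girth}).
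Every responsive law can fail when $1+2\alpha/L$ is below the entry marked
necessary (Theorems~\ref{th:lower} and~\ref{th:complete}). Regular graphs of
arbitrarily large degree and girth exist by \cite{ErdosSachs}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Graph & Block dominance & Sufficient & Necessary\\ \hline\hline
Arbitrary & $1+\rho$ & $\sqrt{1+\rho}$ & $\frac12\sqrt\rho$\\ \hline
Complete, $N\geq3$ & $N$ & $\sqrt N$ & $\sqrt{N-2}$\\ \hline
Complete, $N$ a power of $4$ & $N$ & $\sqrt N$ & $\sqrt N$\\ \hline
Regular, degree and girth $\to\infty$ & $1+\rho$ & $(\frac12+o(1))\sqrt\rho$ & $\frac12\sqrt\rho$\\ \hline
\end{tabular}
\caption{Thresholds for $1+2\alpha/L$ under a common regularization}
\label{tab}
\end{table}

For example, for $10^4$ fully coupled agents the critical regularization lies
between $49.49L$ and $49.5L$, while block dominance asks for $4999.5L$.

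Heterogeneity lets agents trade regularization with one another. On a star with
hub $1$, put $\beta_i=4\alpha_i(\alpha_i+L)/L^2$. Taking a Schur complement turns
\eqref{eq:lmi} into $\beta_1>\sum_{j\geq2}\beta_j^{-1}$. The leaves may thus
regularize as little as they like, provided the hub compensates.

\section{Conclusion}

We determined the regularization that block-based convex optimization needs under
total asynchrony. On every graph, the critical value of $\sigma$ lies between $1$
and $\sqrt5$. As $\varepsilon\to0$, it tends to $1$ on complete graphs and to $2$
on graphs of growing girth. Its exact value for other graphs remains open. Our
lower bounds use unconstrained problems and messages that arrive out of order,
and most of them use large blocks. Future work could ask how much regularization
is saved by in-order delivery or by blocks of bounded size.

\end{document}
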